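# Local maxima of general functions of univariate Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Discriminative training of Gaussian mixtures uses the extended Baum–Welch formulae. They descend from the Baum–Eagon inequality [4], its version for rational functions [8] and Normandin's passage to Gaussians [15]. Kanevsky [12] reduced a general objective to a linear form of Gaussians and proved that, for a large constant, the formulae increase the objective unless they are at a fixed point (see also [2]). The problem posed in [12], however, is to find the maximum. Growth theorems do not say how far below it a fixed point can lie. We bound this distance for univariate Gaussians, each with its own trained mean and variance.

The closest earlier results concern the likelihood with known variances. With fixed weights it can have arbitrarily bad local maxima [10], whose structure is studied in [6]. Extra components give global convergence when the true mixture is well separated [18]. Balanov and Bendory [3] recently excluded bad local maxima on the line, for free weights, a known common variance and a data density in the model. We know of no comparable result for individual variances or for discriminative criteria.

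We prove the following. The mixture weights are arbitrary and may be fixed or trained.

* **General functions** (Theorem 1). Let the data be bounded and the parameters confined to a box. At a stationary point with $M$ distinct Gaussians in a mixture, the derivative of the objective in every bounded analytic direction is $O(e^{-cM/\log M})$ times the norm of the gradient. At a local maximum, Gaussians inside the box need not be distinct.
* **Discriminative training** (Theorem 2). If every mixture meets this condition, the point is within $O(e^{-cM/\log M})$ of the *global* maximum of the normalized maximum mutual information (MMI) criterion. This holds for hidden Markov models with a given reference alignment and one scalar mixture for each state and feature. The constants depend only on the box and the range of the data.
* **Likelihood without constraints** (Theorems 3 and 4). Let the data density have bounded support and finite Fisher information. Take a local maximum at which no Gaussian is responsible for more than a fraction $\omega$ of the data. After one re-estimation of the weights it is $O(\sqrt{\omega\log(1/\omega)})$-optimal as $\omega\to0$. For sub-Gaussian densities the error still tends to zero.

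The proofs rest on the fact that the linear form of [12] solves the heat equation, with the variance as time. Every stationary Gaussian costs its derivative two zeros. The main new step shows that coincident Gaussians at a local maximum also cost zeros in proportion to their number.

These are theorems about fixed points and local maxima. We do not prove that a given run converges to one. The Appendix shows that Theorem 4 fails for bivariate Gaussians.

## 2 Growth transformations for mixtures

Write $\theta=(\mu,t)$, where $t=\sigma^2>0$, and

$$N_\theta(y)=(2\pi t)^{-1/2}e^{-(y-\mu)^2/2t},\qquad p=\sum_{j=1}^n w_jN_{\theta_j},\qquad w_j>0,\quad \sum_j w_j=1.$$

Let $R$ be a differentiable function of the values $p(y_i)$ at training points $y_i\in[-B,B]$. It may also depend on other mixtures, which we hold fixed. Put $a_i=\partial R/\partial p(y_i)$ and $c_{ij}=w_ja_iN_{\theta_j}(y_i)$. The transformation of [12], [15] is

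$$\hat\mu_j=\frac{\sum_ic_{ij}y_i+C\mu_j}{\sum_ic_{ij}+C},\qquad \hat t_j=\frac{\sum_ic_{ij}y_i^2+C(\mu_j^2+t_j)}{\sum_ic_{ij}+C}-\hat\mu_j^2. \tag{1}$$

The gradient of $R$ is the signed measure $\nu=\sum_i a_i\delta_{y_i}$. More generally, we allow any Fréchet differentiable function $R$ of a positive continuous function on $[-B,B]$. Its gradient is again a signed measure $\nu$, with total variation $\|\nu\|$.

### 2.1 Problem

Until Section 8 the parameters are restricted to a box

$$K=[-D,D]\times[t_-,t_+],\qquad D>B,\quad 0<t_-<t_+ .$$

A *local maximum* always means a local maximum in the means and variances, with the weights held fixed. A local maximum in all parameters is a special case. We call $p$ *stationary* if the derivative of $R$ vanishes in every mean or variance that lies strictly inside its range. A Gaussian is *free* if both of its parameters do.

The *size* of a stationary mixture is the number of distinct points among the $\theta_j$, except that at a local maximum the free Gaussians are counted with multiplicity. So a local maximum has size $n$ unless two of its Gaussians coincide on the boundary of $K$.

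The problem is to bound $\sup R-R(p)$ in terms of the size.

## 3 Linearization

The linear form attached to $R$ at $p$ is

$$l(\theta)=\int N_\theta\,d\nu .$$

For the likelihood it is, up to a constant, Lindsay's gradient function [14]. Put $h=\partial_\mu l$. Both functions are holomorphic for $\operatorname{Re}t>0$, and

$$\partial_tl=\tfrac12\partial_\mu^2l,\qquad \partial_th=\tfrac12\partial_\mu^2h. \tag{2}$$

The chain rule gives

$$\frac{\partial R}{\partial\mu_j}=w_jh(\theta_j),\qquad \frac{\partial R}{\partial t_j}=\tfrac12w_j\,\partial_\mu h(\theta_j). \tag{3}$$

The $j$-th Gaussian is fixed by (1) exactly when both derivatives vanish. In other words, $h(\cdot,t_j)$ has a multiple zero at $\mu_j$.

Define the heat polynomials $H_r$ by

$$e^{az+bz^2/2}=\sum_{r\ge0}H_r(a,b)\,\frac{z^r}{r!}.$$

Then $H_r(a,-1)$ is the Hermite polynomial $\mathrm{He}_r(a)$. For any analytic solution $u$ of (2), Taylor's formula reads

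$$u(\mu+\epsilon a,\;t+\epsilon^2b)=\sum_{r\ge0}\frac{\epsilon^r}{r!}H_r(a,b)\,\partial_\mu^ru(\mu,t). \tag{4}$$

## 4 Coincident Gaussians

Conditions (3) give the same information for many coincident Gaussians as for one. A local maximum gives more.

Splitting a Gaussian was analysed to second order in [7]. The polynomial system below, with the weights among the unknowns, occurs in [9]. We need all orders and prescribed weights. Our use of Brouwer's theorem follows an idea from spherical designs [5].

**Lemma 1** *Let $\alpha_1,\dots,\alpha_m$ be positive. The image of the map*

$$\Psi:(\mathbb R^2)^m\to\mathbb R^m,\qquad \Psi_r(x)=\sum_{i=1}^m\alpha_iH_r(x_i),\quad r=1,\dots,m,$$

*contains a neighbourhood of $0$.*

*Proof*
Put $\alpha=\min\alpha_i$ and $\eta=\alpha/(2\sum\alpha_i)$. For a unit vector $\xi\in\mathbb R^m$ let $F_\xi=\sum_{r=1}^m\xi_rH_r$. Note that $F_\xi(0)=0$.

We first find a path in $\mathbb R^2$ that starts at $0$, stays in $\{F_\xi>-\eta\}$ and ends where $F_\xi=2$. Let $W$ be a Brownian motion. The process

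$$F_\xi(W_\tau,-\tau)=\sum_r\xi_r\tau^{r/2}\,\mathrm{He}_r(W_\tau/\sqrt\tau)$$

is a continuous martingale starting at $0$. Its modulus tends to infinity in probability, so it leaves $(-\eta,2)$ almost surely. By optional stopping it leaves through $2$ with probability $\eta/(2+\eta)>0$. Any such trajectory gives the path, which we parametrize by $[0,1]$.

Call a path *good* for $\xi$ if it starts at $0$, if $F_\xi>-\eta$ along it, and if $F_\xi>1$ at its end. This condition is open in $\xi$. Take a triangulation of the unit sphere so fine that each vertex $v$ has one path $P_v$ that is good on the whole star of $v$. We may take it to be a barycentric subdivision. Its vertices can then be given $m$ colours so that the vertices of each simplex have different colours.

Let $\beta_v(\xi)$ be the barycentric coordinates, and define

$$x_i(\xi)=\sum_{v\text{ of colour }i}P_v\big(\min(1,m\beta_v(\xi))\big).$$

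This is continuous in $\xi$, and at most one term is nonzero. Hence $F_\xi(x_i(\xi))>-\eta$ for all $i$. Some $\beta_v(\xi)$ is at least $1/m$, so $F_\xi(x_i(\xi))>1$ for some $i$. Therefore

$$\xi\cdot\Psi(x(\xi))=\sum_i\alpha_iF_\xi(x_i(\xi))\ge\alpha-\eta\sum_i\alpha_i=\alpha/2 .$$

Extend $x$ to the unit ball by $x(\rho\xi)=\rho\,x(\xi)$. If $|z|<\alpha/2$, the field $\Psi\circ x-z$ points outward on the sphere. By Brouwer's theorem it vanishes somewhere in the ball. Q.E.D.

**Lemma 2** *Suppose that $k\ge1$ free Gaussians of a local maximum have the same parameter $\theta=(\mu,t)$. Then $h(\cdot,t)$ vanishes at $\mu$ to order at least $\max(k,2)$.*

*Proof*
Order two follows from (3). Let $1\le m\le k$. Choose $m$ of these Gaussians, and call their weights $\alpha_1,\dots,\alpha_m$. For small $\gamma$ of either sign, Lemma 1 gives points $x_i=(a_i,b_i)$ with $\Psi(x)=(0,\dots,0,\gamma)$.

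Move the $i$-th chosen Gaussian to $(\mu+\epsilon a_i,\,t+\epsilon^2b_i)$. By (4), the new mixture is

$$p_\epsilon=p+\frac{\gamma\epsilon^m}{m!}\,\partial_\mu^mN_\theta+O(\epsilon^{m+1}),$$

uniformly on $[-B,B]$. Thus

$$R(p_\epsilon)-R(p)=\frac{\gamma\epsilon^m}{m!}\,\partial_\mu^ml(\theta)+o(\epsilon^m). \tag{5}$$

The left side is nonpositive for small $\epsilon>0$ and for both signs of $\gamma$. Hence $\partial_\mu^{m-1}h(\theta)=\partial_\mu^ml(\theta)=0$. Q.E.D.

## 5 Zeros of linear forms

Consider a region

$$\Omega=\{t_0\le t\le t_1,\ |\mu-\mu_0|\le\rho(t)\},$$

where $\rho$ is continuous, nondecreasing, and positive for $t>t_0$. Let $\Gamma$ consist of its bottom and its two sides. The next lemma is a form of Sturm's theorem (see [1]), and we include the proof. Zero counting for the heat equation was applied to mixtures, for another purpose, in [11].

**Lemma 3** *Let $h$ be a real analytic solution of (2) near $\Omega$. Suppose it vanishes to orders at least $m_1,m_2,\dots$ in $\mu$ at distinct interior points. Then it has at least $\sum_i2\lfloor m_i/2\rfloor$ distinct zeros on $\Gamma$.*

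*Proof*
We may assume that $h$ has finitely many zeros on $\Gamma$. Then $h\not\equiv0$, and by (4) every zero has finite order in $\mu$.

Let $(\mu,t)$ be a zero of order $m$. By Rouché's theorem, $h(\cdot,t')$ has exactly $m$ complex zeros near $\mu$ when $t'$ is near $t$. By (4), the function $\epsilon^{-m}h(\mu+\epsilon a,t\pm\epsilon^2)$ tends to a nonzero multiple of $H_m(a,\pm1)$, locally uniformly in complex $a$. The roots of $H_m(a,-1)$ are real and simple. Those of $H_m(a,1)=i^{-m}\mathrm{He}_m(ia)$ are simple and lie on the imaginary axis. Nonreal zeros come in conjugate pairs. So near $\mu$ there are $m$ real zeros just before time $t$, and $m\bmod2$ just after it, all of them simple.

In particular the multiple zeros are isolated, so $\Omega$ contains finitely many. Let $Z(t)$ count the zeros of $h(\cdot,t)$ with $|\mu-\mu_0|<\rho(t)$. By the implicit function theorem, $Z$ changes only at times with a multiple zero or a zero on $\Gamma$. An interior zero of order $m$ lowers $Z$ by $2\lfloor m/2\rfloor$. A zero on a side raises it by at most one. Just after $t_0$, the value of $Z$ is at most the number of zeros on the bottom. Since $Z\ge0$, the lemma follows. Q.E.D.

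For every $k\ge1$ we have $2\lfloor\max(k,2)/2\rfloor\ge2k/3$. Suppose that $M$ free Gaussians lie in the interior of $\Omega$, counted as in the definition of size. Then (3) and Lemmas 2 and 3 give

$$\#\{\text{zeros of }h\text{ on }\Gamma\}\ge 2M/3. \tag{6}$$

We also use a standard fact.

**Fact** *Fix a compact real interval and an open rectangle in $\mathbb C$ around it. There is $c>0$ such that a holomorphic function bounded by $1$ on the rectangle, with $k$ zeros on the interval, is bounded by $e^{-ck}$ on the interval.*

To see this, map the rectangle conformally to the disc and divide by the Blaschke factors of the zeros. On the compact image of the interval, each factor is bounded by a constant less than one.

**Lemma 4** *Let $\Omega=\{t_0+\kappa(\mu-\mu_0)^2\le t\le t_1\}$ with $t_0,\kappa>0$. Suppose that $l$ is holomorphic with $|l|\le L$ on a complex neighbourhood of $\Omega$, and that $M$ is as in (6). Then $|h|\le ALe^{-cM}$ on $\Omega$, where $A,c>0$ depend only on $\Omega$ and the neighbourhood.*

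*Proof*
Here $\Gamma$ is a single analytic arc. By Cauchy's estimate, the function $\zeta\mapsto h(\mu_0+\zeta,\,t_0+\kappa\zeta^2)$ is bounded by $AL$ on a rectangle around the interval that parametrizes $\Gamma$. Now (6) and the Fact give the bound on $\Gamma$. The maximum principle for (2) extends it to $\Omega$. Q.E.D.

## 6 Local maxima of general functions

From now on $A$ and $c$ are positive constants that may change from line to line.

**Theorem 1** *Fix $B$, the box $K$ and a complex neighbourhood $U$ of $[-B,B]$. There are $A,c>0$, depending only on these, with the following property. Let $R$ be any differentiable objective, and let $p$ be a stationary mixture of size at least $M\ge2$, with any weights. Then*

$$\Big|\int\psi\,d\nu\Big|\le A\,\|\nu\|\,e^{-cM/\log M}\,\sup_U|\psi| \tag{7}$$

*for every function $\psi$ holomorphic in $U$.*

Thus $p$ is almost stationary among all analytic output densities, whether or not they are mixtures.

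*Proof*
We may assume that $\|\nu\|=1$, $\sup_U|\psi|=1$ and $M\ge8$. The corners of $K$ contribute at most four to the size. So the interior or one of the four open edges contributes at least $M/10$.

**Step 1** We find entire functions $g$ and $z$, with $g\ne0$ and $z'\ne0$ on $[-B,B]$, such that

$$\Lambda(\lambda)=\int\frac{d}{dy}\Big[g(y)e^{\lambda z(y)}\Big]\,d\nu(y)\quad\text{satisfies}\quad|\Lambda|\le Ae^{-cM} \tag{8}$$

on an interval. The functions and the interval come from a list of four choices determined by $K$.

If the edge $t=t_\pm$ contributes $M/10$, then $h(\cdot,t)$ has that many zeros on $[-D,D]$ by (3). By the Fact it is at most $Ae^{-cM}$ there. If the interior contributes $M/10$, apply Lemma 4 to a region containing $K$. This gives the same bound for $t=t_-$. Since

$$h(\mu,t)=-(2\pi t)^{-1/2}e^{-\mu^2/2t}\int\frac{d}{dy}\Big[e^{-y^2/2t}e^{\mu y/t}\Big]d\nu ,$$

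both cases give (8) with $g=e^{-y^2/2t}$, $z=y/t$ and $\lambda=\mu$.

If the edge $\mu=\pm D$ contributes $M/10$, then $\partial_tl(\mu,\cdot)$ has that many zeros on $[t_-,t_+]$. We have

$$\partial_tl(\mu,t)=\frac{(2\pi t)^{-1/2}}{2t}\int\frac{d}{dy}\Big[(\mu-y)e^{-(\mu-y)^2/2t}\Big]d\nu .$$

The Fact gives (8) with $g=\mu-y$, $z=-(\mu-y)^2/2$ and $\lambda=1/t$. Here $g$ and $z'$ do not vanish on $[-B,B]$ because $D>B$.

**Step 2** The entire function $\Lambda$ is bounded on each disc, uniformly in $\nu$. Let $\lambda_0$ be the midpoint of the interval. Apply the two-constants theorem in a large disc slit along the interval. It extends (8), with a smaller $c$, to $|\lambda-\lambda_0|\le1$. With $g_0=ge^{\lambda_0z}$, Cauchy's estimate gives

$$\Big|\int(g_0z^k)'\,d\nu\Big|=|\Lambda^{(k)}(\lambda_0)|\le A\,k!\,e^{-cM},\qquad k\ge0. \tag{9}$$

**Step 3** Define $G$ by

$$G(z(y))=g_0(y)^{-1}\int_0^y\psi .$$

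It is holomorphic and bounded by $A$ on a fixed neighbourhood of the interval $z([-B,B])$. Let $Q$ be its Chebyshev series on this interval, truncated at degree $r$. By Bernstein's estimate of the Chebyshev coefficients, $|G-Q|+|G'-Q'|\le Ae^{-cr}$ on the interval. The coefficients of $Q$ in powers of $z$ are at most $A^{r+1}$.

Since $\psi=(g_0\,G(z))'$, we get $|\psi-(g_0\,Q(z))'|\le Ae^{-cr}$ on $[-B,B]$. Together with (9),

$$\Big|\int\psi\,d\nu\Big|\le Ae^{-cr}+(r+1)!\,A^{r+2}e^{-cM}.$$

Take $r=\lfloor\epsilon M/\log M\rfloor$ with a small fixed $\epsilon>0$. Q.E.D.

## 7 Discriminative training

Now let $R$ depend on mixtures $p_1,\dots,p_S$, with gradients $\nu_1,\dots,\nu_S$. We consider objectives

$$R=\Phi(\log p_1,\dots,\log p_S),\qquad \Phi\text{ concave and differentiable}. \tag{10}$$

Such an objective need not be concave in the parameters, or even in the densities.

The main example is MMI for a hidden Markov model. Let $y_1,\dots,y_m\in[-B,B]^d$ be the training frames. Each state $x$ has output density $\prod_{e=1}^dp_{x,e}$, with one scalar mixture for each feature. Give each state sequence $\mathbf x$ a fixed weight $a(\mathbf x)\ge0$, which accounts for transitions, the language model and utterance boundaries. Let $\mathbf x^*$ be the reference sequence, with $a(\mathbf x^*)>0$. The criterion is

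$$R=\frac1{md}\log\frac{a(\mathbf x^*)\prod_{i,e}p_{x_i^*,e}(y_{ie})}{\sum_{\mathbf x}a(\mathbf x)\prod_{i,e}p_{x_i,e}(y_{ie})}. \tag{11}$$

In the log densities it is a linear function minus the logarithm of a sum of exponentials, as for conditional random fields [13]. So it has the form (10).

**Theorem 2** *Let $R$ have the form (10), with data in $[-B,B]$ and Gaussians in $K$. Suppose that every $p_s$ is stationary of size at least $M\ge2$. Let $q_1,\dots,q_S$ be any mixtures of Gaussians in $K$, with any weights and any numbers of components. Then*

$$R(q)-R(p)\le A\,e^{-cM/\log M}\sum_s\|p_s\nu_s\| ,$$

*where $A,c>0$ depend only on $B$ and $K$. For the MMI criterion (11),*

$$\sup_qR(q)-R(p)\le 2A\,e^{-cM/\log M}. \tag{12}$$

*In particular, (12) holds at every local maximum with at least $M$ Gaussians per mixture, unless two Gaussians of one mixture coincide on the boundary of $K$.*

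*Proof*
The gradient of $\Phi$ in its $s$-th argument is the measure $p_s\nu_s$. By concavity,

$$R(q)-R(p)\le\sum_s\int\psi_s\,d\nu_s,\qquad \psi_s=p_s(\log q_s-\log p_s).$$

For real $y$ and $v$,

$$N_\theta(y+iv)=N_\theta(y)\exp\big(v^2/2t-iv(y-\mu)/t\big).$$

Choose $v_0>0$ so that the last factor is within $1/2$ of $1$ for $\theta\in K$, $|y|<B+1$ and $|v|<v_0$. Let $U$ be this rectangle. On $U$, every mixture of Gaussians in $K$ has real part at least $c$ and modulus at most $A$. Hence each $\psi_s$ is holomorphic and bounded by a constant on $U$, and $\|\nu_s\|\le A\|p_s\nu_s\|$. Theorem 1 gives the first bound.

For (11), let $\gamma_i(x)$ be the posterior probability of state $x$ at frame $i$ under the denominator. Then

$$p_{x,e}\,\nu_{x,e}=\frac1{md}\sum_i\big(\mathbf 1[x_i^*=x]-\gamma_i(x)\big)\,\delta_{y_{ie}}.$$

The total variations of these measures add up to at most $2$. Q.E.D.

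*Remark:* The bound (12) does not depend on the sample, the number of states or the language model, and the model need not be correct. The theorem does not say that points of large size exist for all data, since Gaussians may pile up on the variance floor. For the likelihood we now remove the box, and this exception with it.

## 8 Likelihood without constraints

Let $P$ be the data distribution and $R=\int\log p\,dP$, so that $d\nu=dP/p$. The parameters range over the whole half-plane $t>0$, and all Gaussians are free. With $C=0$, formula (1) is the Baum–Welch update. Call $p$ *regular* if it is a local maximum, or a fixed point whose Gaussians are distinct.

Define

$$\omega_j=\int\frac{w_jN_{\theta_j}}{p}\,dP,\qquad dP_j=\frac{w_jN_{\theta_j}}{\omega_j\,p}\,dP,\qquad \hat p=\sum_j\omega_jN_{\theta_j},\qquad V=\sum_j\omega_jt_j .$$

The numbers $\omega_j$ are the *occupancies*, and $\hat p$ is $p$ after one re-estimation of the weights. If the weights are stationary too, then $\omega_j=w_j$ and $\hat p=p$. At a fixed point, $P_j$ has mean $\mu_j$ and variance $t_j$.

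If $P$ has a density $f$, then $\mathrm{KL}(f\|\hat p)$ is the gap between $R(\hat p)$ and the maximum of $R$ over all densities. Finite Fisher information will mean that $f$ is absolutely continuous and $I=\int f'^2/f<\infty$.

**Theorem 3** *Let $P$ be any distribution on $[-B,B]$, and let $p$ be regular, with any weights. Put $\omega=\max_j\omega_j$.*

*(a) The $k$-th largest variance of $p$ is at most $18B^2/k$.*

*(b) The quadratic Wasserstein distance from $P$ to $\hat p$ is at most $6B\sqrt{\omega(2+\log(1/\omega))}$.*

*(c) If $P$ has a density $f$ with finite Fisher information $I$, then*

$$\mathrm{KL}(f\|\hat p)\le3B\sqrt{I\,\omega\,(2+\log(1/\omega))}.$$

*(d) If in (c) there are $n\ge2$ equal weights and $\mathrm{KL}(f\|p)\le\Delta$, then*

$$\mathrm{KL}(f\|\hat p)\le3B\sqrt{I(\Delta+1)/\log n}.$$

If $p$ is reached by growth transformations, one may take for $\Delta$ the divergence at the starting point.

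Part (a) makes the Gaussians narrow. A mixture of narrow Gaussians could still have deep gaps and a poor likelihood. The next lemma rules this out at fixed points.

**Lemma 5** *Let $f$ have finite variance and finite Fisher information $I$, and let $p$ be any fixed point. Put $v=f'/f$, $b=p'/p$ and $J=\int f(v-b)^2$. Then*

$$J=\int f\,(v-b)\,v=I-\int fb^2,\qquad \mathrm{KL}(f\|\hat p)\le\tfrac12\sqrt{VJ}. \tag{13}$$

*Proof*
Summing the variance conditions in (3) gives $\int fp''/p=0$, that is, $\int f(b'+b^2)=0$. Since $b=O(1+|y|)$ and $b'=O(1+y^2)$, we may integrate by parts. This gives $\int fb(v-b)=0$, and both expressions for $J$ follow.

Let $f_j$ be the density of $P_j$, and put $J_j=\int f_j(v-b)^2$. Then $\sum\omega_jJ_j=J$. We have

$$v-b=f_j'/f_j+(y-\mu_j)/t_j .$$

Since $f_j$ has mean $\mu_j$ and variance $t_j$, its Fisher information is $I_j=J_j+1/t_j$. Stam's inequality [17] states that its differential entropy is at least $\frac12\log(2\pi e/I_j)$. Using $\log(1+x^2)\le x$ for $x\ge0$, we get

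$$\mathrm{KL}(f_j\|N_{\theta_j})\le\tfrac12\log(t_jI_j)=\tfrac12\log(1+t_jJ_j)\le\tfrac12\sqrt{t_jJ_j}.$$

Now $f=\sum\omega_jf_j$. Joint convexity of KL and the Cauchy–Schwarz inequality finish the proof. Q.E.D.

*Proof of Theorem 3*

(a) Since $P_j$ lies on $[-B,B]$, we have $|\mu_j|\le B$ and $t_j\le B^2$. Let $t_0>0$ be smaller than the $k$-th largest variance, and take $\Omega=[-2B,2B]\times[t_0,2B^2]$. The measure $\nu$ is positive, so $h\ne0$ for $|\mu|>B$. By (6), $h(\cdot,t_0)$ has at least $2k/3$ zeros in $[-B,B]$.

We bound their number by Jensen's formula, as in [16]. They are zeros of

$$G(\zeta)=\int(\zeta-y)\,e^{(\zeta y-y^2/2)/t_0}\,d\nu(y).$$

With $Z=\int e^{(2By-y^2/2)/t_0}d\nu$ we have $G(2B)\ge BZ$. On the circle $|\zeta-2B|=9B$ we have $|G|\le12BZe^{9B^2/t_0}$. The zeros lie within $3B$ of the centre, so

$$\frac{2k}3\log3\le\log12+\frac{9B^2}{t_0}\le\frac{12B^2}{t_0}.$$

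Hence $t_0\le18B^2/k$, which proves (a).

(b), (c) Number the Gaussians by decreasing variance, and let $m=\lfloor1/\omega\rfloor$. By (a),

$$V\le18B^2\Big(\omega\sum_{k\le m}\frac1k+\frac1{m+1}\Big)\le18B^2\omega\,(2+\log(1/\omega)).$$

Coupling each $P_j$ independently with $N_{\theta_j}$ has total quadratic cost $2V$. This gives (b). Part (c) follows from (13), since $J\le I$.

(d) The kernel $y\mapsto(w_jN_{\theta_j}(y)/p(y))_j$ sends $f$ to $(\omega_j)$ and $p$ to $(w_j)$. For a set $E$ of indices, the data processing inequality gives

$$\Big(\sum_{j\in E}\omega_j\Big)\log\frac{n}{|E|}\le\Delta+\log2. \tag{14}$$

Let $E$ consist of the $\lfloor\sqrt n\rfloor$ widest Gaussians. Then

$$V\le\frac{2B^2(\Delta+1)}{\log n}+\frac{18B^2}{\sqrt n}\le\frac{20B^2(\Delta+1)}{\log n},$$

and (13) applies again. Q.E.D.

## 9 Generalization to unbounded data

The next theorem covers every finite Gaussian mixture $f$, with no separation condition and with unequal variances.

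**Theorem 4** *Let $f$ be a density on $\mathbb R$ with finite Fisher information and with $\int e^{ay^2}f<\infty$ for some $a>0$. For every $\epsilon>0$ there is $\omega_0>0$ such that every regular mixture with all occupancies at most $\omega_0$ satisfies $\mathrm{KL}(f\|\hat p)\le\epsilon$.*

By (14), the hypothesis on occupancies holds for $n$ equal weights whenever $\mathrm{KL}(f\|p)\le\omega_0\log n-\log2$.

*Proof*
Every derivative of $\log p(y)$ in the parameters is bounded by a polynomial in $|y|$, locally uniformly. So we may differentiate under the integral, and (5) and Lemma 2 remain valid.

Suppose that regular mixtures $p_k$ have largest occupancy tending to zero and $\mathrm{KL}(f\|\hat p_k)>\epsilon$. We pass to subsequences freely.

**Step 1** By (13), $V_k\ge4\epsilon^2/I$. Also $\sum\omega_j(\mu_j^2+t_j)^2\le\int y^4f$. Hence the measures $\sum\omega_j\delta_{\theta_j}$ converge weakly on the closed half-plane, and $t$ has positive mean under the limit. Choose $\theta^*=(\mu^*,t^*)$ in the support of the limit, with $t^*>0$.

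Take a complex ball $O$ around $\theta^*$ so small that

$$|N_\theta(y)|\le Ae^{ay^2}N_{\theta'}(y)\qquad\text{for all }y\in\mathbb R,\ \theta\in O\text{ and real }\theta'\in O .$$

Take a region $\Omega\subset O$ as in Lemma 4, with $\theta^*$ in its interior. For large $k$, the Gaussians of $p_k$ in the interior of $\Omega$ have total occupancy at least some $\alpha>0$. Their number therefore tends to infinity.

**Step 2** Let $W_k$ be the total weight of these Gaussians, and put $g_k=W_k/p_k$. Then $g_k\le1/\inf_\Omega N_{\theta'}$. So the rescaled linear forms

$$l_k(\theta)=\int N_\theta\,fg_k$$

are holomorphic and uniformly bounded on $O$. The weighted mean of $l_k$ over these Gaussians equals their total occupancy, which is at least $\alpha$.

By Montel's theorem, $l_k$ converges on $O$. By Lemma 4 the limit does not depend on $\mu$, and by (2) it does not depend on $t$. It is thus a constant $\lambda\ge\alpha$.

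**Step 3** We have

$$e^{xy}N_{\theta^*}(y)=e^{x\mu^*+x^2t^*/2}\,N_{(\mu^*+xt^*,\,t^*)}(y).$$

So the Laplace transforms of the positive measures $fg_kN_{\theta^*}\,dy$ converge, for $x$ near $0$, to that of $\lambda N_{\theta^*}\,dy$. By the continuity theorem the measures converge weakly. Hence the mean of $fg_k$ over every bounded interval tends to $\lambda$. Since $f$ is continuous and the $g_k$ are locally uniformly bounded, $f$ is positive everywhere.

By (13), the functions $b_k=-(\log g_k)'$ are bounded in $L^2(f)$. So the functions $\log(fg_k)$ are equicontinuous on bounded intervals, and $fg_k\to\lambda$ locally uniformly. It follows that $b_k\to v$ as distributions, and therefore weakly in $L^2(f)$.

Now (13) gives $J_k=\int f(v-b_k)v\to0$. Since $V_k\le\int y^2f$, it also gives $\mathrm{KL}(f\|\hat p_k)\to0$. This is a contradiction. Q.E.D.

## 10 Appendix

We show that Theorem 4 fails for bivariate Gaussians with trained means and covariances.

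Let $\varphi$ be the standard normal density. Let $g$ be the density of $(X+Z)/\sqrt2$, where $Z$ is standard normal and $X$ independently takes the values $0,\sqrt3,-\sqrt3$ with probabilities $2/3,1/6,1/6$. Then $g\ne\varphi$, but their first four moments agree. Let $q_k$ be an equally weighted mixture of $2^k$ Gaussians with variance one and distinct means in $(-1,1)$.

Take the data density $f_k=g(x)q_k(y)$ and the mixture $p=\varphi(x)q_k(y)$. Along any line in parameter space, the derivatives $\dot p$ and $\ddot p$ are sums of the component Gaussians times polynomials of degree at most four. Since $f_k/p=g/\varphi$, we get

$$\int f_k\,\dot p/p=\int\dot p=0,\qquad \int f_k\,\ddot p/p=\int\ddot p=0 .$$

So $p$ is stationary, with Hessian $-\int f_k(\dot p/p)^2$. Polynomial multiples of distinct Gaussians are linearly independent, so the Hessian is negative definite.

Obtain $q_{k+1}$ from $q_k$ by splitting each mean into two nearby means. If the splittings shrink fast enough, then $q_k\to q$, and the numbers $\int(1+y^4)|q-q_k|$ are as small as we wish. The first two parameter derivatives of $\log p$ grow at most like a fourth power. By the implicit function theorem, each nondegenerate maximum above persists, arbitrarily little displaced, for the single density $f=g(x)q(y)$.

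This $f$ is sub-Gaussian and has finite Fisher information. The resulting local maxima have occupancies at most $2^{1-k}$, and the first marginals of their re-estimated mixtures tend to $\varphi$. Hence

$$\liminf_k\mathrm{KL}(f\|\hat p_k)\ge\mathrm{KL}(g\|\varphi)>0 .$$
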